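# Divided differences with the least number of nodes and the local order of a multi-step method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sixth-order derivative-free method of Ostrowski type is usually analysed with the divided difference given by the mean of $F'$ over a segment. We determine how many values of $F$ are needed to replace this mean. We consider translation-invariant linear formulas in $\mathbb R^n$, $n\ge2$, that satisfy the secant equation and have their nodes within $O(\|h\|)$ of the segment, where $h$ is the increment. If the weights are $O(\|h\|^{-1})$, the least number of nodes giving an error $O(\|h\|^d)$ is exactly $(n-1)\lfloor (d+1)^2/4\rfloor+2$. With unrestricted weights it is $n\lceil d/2\rceil+1$ for odd $d$ and $n\lceil d/2\rceil+2$ for even $d$. Explicit formulas attain these numbers. When the order of the method is measured uniformly over compact families of equations, order six requires either $2n$ nodes or weights of size at least $\|h\|^{-2}$. In the second case $n+2$ nodes are necessary and sufficient.

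*AMS (2020) Subject Classification:* 65H10, 65D25, 41A55, 14N07.

*Keywords and phrases:* Multi-step method, divided difference, order of convergence, minimal formula, local convergence.

## 1. Introduction

Grau-Sánchez, Noguera and Amat [8] proposed to approximate a simple zero $x^*$ of a map $F\colon\Omega\subseteq\mathbb R^n\to\mathbb R^n$ by the iteration

$$
\begin{aligned}
y_l&=x_l-A_l^{-1}F(x_l),\\
z_l&=y_l-B_l^{-1}F(y_l),\\
x_{l+1}&=z_l-B_l^{-1}F(z_l),
\end{aligned}\tag{1}
$$

where $A_l=[x_l+F(x_l),x_l-F(x_l);F]$ and $B_l=2[y_l,x_l;F]-A_l$. Here $[x,y;F]$ is a divided difference, that is, a linear operator satisfying the secant equation

$$[x,y;F](x-y)=F(x)-F(y).\tag{2}$$

Argyros and George [1] gave a local convergence analysis of (1) in Banach spaces. Both the error equation in [8] and the examples in [1] use the integral divided difference

$$\langle x,y;F\rangle=\int_0^1F'(y+\theta(x-y))\,d\theta .\tag{3}$$

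This operator involves $F'$, so a derivative-free implementation must replace it. Put $h=x-y$ and $h^{(j)}=(h_1,\dots,h_j,0,\dots,0)^T$. The classical replacement has the columns

$$\frac{F(y+h^{(j)})-F(y+h^{(j-1)})}{h_j},\qquad j=1,\dots,n,\tag{4}$$

and uses $n+1$ values of $F$. It was observed in [8] that (4) can lower the order of (1) from six to four. Averaging (4) with the formula obtained by exchanging $x$ and $y$ restores the order, but uses $2n$ values.

We ask whether this doubling is necessary and, more generally, how many values of $F$ are needed to reproduce (3) with error $O(\|h\|^d)$. For translation-invariant linear formulas we answer both questions exactly, for all $n\ge2$ and $d\ge1$. The answer depends on whether the weights are required to be $O(\|h\|^{-1})$. With this requirement the cost is quadratic in $d$, and the two formulas above have the least possible number of nodes for $d=1$ and $d=2$. Without it the cost is linear in $d$.

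The two formulas are also known as the Itoh–Abe discrete gradient [9] and its symmetrization; see [10] for recent work. Second-order gradient formulas with $2n$ or $2n+2$ values are studied in [5], and forward differences with shrinking steps are classical [11]. These works give constructions, and we know of no earlier determination of the least number of nodes for (3).

Our lower bounds adapt ideas from the theory of Waring rank. The first uses the Hilbert function method of Ranestad and Schreyer [12] and of Carlini, Catalisano and Geramita [3]. For $n=2$ its algebraic part is an instance of the bound in [7]. Simultaneous ranks of monomials are treated in [4]. The second lower bound uses limits of ideals, as in the border apolarity of Buczyńska and Buczyński [2]. We give elementary proofs of everything needed from these methods. The formulas attaining the first bound have real nodes on skew Gauss–Lobatto and Radau–Radau grids.

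Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. We write $\mathcal P_r$ for the real polynomials of degree at most $r$ in $n$ variables, and $\Pi_r$ for those in one variable, with $\Pi_{-1}=\{0\}$. Orthogonality of polynomials refers to $L^2(-1,1)$, and $P_k$ is the Legendre polynomial with $P_k(1)=1$.

Section 2 determines the least numbers of nodes. Section 3 applies them to the local convergence of (1), and Section 4 contains examples.

## 2. The least number of nodes

We begin with some definitions and parameters. A *formula with $N$ nodes* assigns to each $h\ne0$ vectors $q_i(h),w_i(h)\in\mathbb R^n$, $1\le i\le N$, and sets

$$[x,y;F]=\sum_{i=1}^NF(m+q_i(h))\,w_i(h)^T,\qquad h=x-y,\quad m=\frac{x+y}2 .\tag{5}$$

We require (2) for every $F$, and $[x,y;F]=F'$ for every affine $F$. By (2), the points $x$ and $y$ are among the nodes $m+q_i(h)$, and they are counted in $N$. We also apply (3) and (5) to scalar functions, obtaining row vectors.

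The formula is *bounded* if $q_i(h)=O(\|h\|)$ and $w_i(h)=O(\|h\|^{-1})$ as $h\to0$. It has *accuracy $d$* if there is a constant $C$ such that, for $\|h\|\le1$, the nodes and the segment lie in $\bar B(m,C\|h\|)$ and

$$\|[x,y;F]-\langle x,y;F\rangle\|\le C\|F\|_{C^{d+1}}\|h\|^d$$

for all $F$ of class $C^{d+1}$ on that ball.

The lower bounds need less than accuracy $d$. Put

$$E_h(f)=[h/2,-h/2;f]-\langle h/2,-h/2;f\rangle$$

and consider the condition

$$E_h(f)=o(\|h\|^{d-1})\quad\text{as }h\to0,\ \text{ for every }f\in\mathcal P_d.\tag{$A_d$}$$

Define the parameters $k=\lceil d/2\rceil$ and

$$
N_b(n,d)=(n-1)\Big\lfloor\frac{(d+1)^2}4\Big\rfloor+2,\qquad
N_u(n,d)=\begin{cases}nk+1,&d\text{ odd},\\ nk+2,&d\text{ even}.\end{cases}
$$

Define also the polynomials

$$
(Q,R)=\begin{cases}(P_k-P_{k-1},\ P_k+P_{k-1}),&d=2k-1,\\ (P_k,\ P_{k+1}-P_{k-1}),&d=2k.\end{cases}
$$

Their zeros are the Radau nodes for odd $d$, and the Gauss and Lobatto nodes for even $d$. In particular, the zeros are simple and lie in $[-1,1]$; see [6]. With $\kappa=\deg Q$ and $\kappa'=\deg R$ we have

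$$\kappa+\kappa'=d+1,\qquad \kappa\kappa'=\Big\lfloor\frac{(d+1)^2}4\Big\rfloor,\qquad Q\perp\Pi_{\kappa'-2},\qquad R\perp\Pi_{\kappa-2}.\tag{6}$$

**Theorem 2.1.** *Let $n\ge2$ and $d\ge1$.*

*(a) Every bounded formula satisfying $(A_d)$ has at least $N_b(n,d)$ nodes. There is a bounded formula of accuracy $d$ with $N_b(n,d)$ nodes which coincides with (3) on all polynomial maps of degree at most $d$.*

*(b) Every formula satisfying $(A_d)$ has at least $N_u(n,d)$ nodes. There is a formula of accuracy $d$ with $N_u(n,d)$ nodes.*

*(c) If a formula has fewer than $2n$ nodes, then for every $h\neq0$*

$$\Big(\sum_i\|w_i(h)\|\Big)\max_{\|a\|=\|v\|=1}\|E_h(f_{a,v})\|\ge\frac1n,\qquad\text{where } f_{a,v}(p)=(a\cdot p)(v\cdot p).$$

*Proof.* We give the two constructions first and the lower bounds afterwards.

**Step 1. The construction in (a).** For a function $g(\alpha,\beta)$, let $\mathcal Ig$ be its tensor-product Lagrange interpolant on the grid

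$$\{(\tau,\sigma):Q(\tau)=R(\sigma)=0\}.$$

Put $\chi=1$ for even $d$ and $\chi=0$ for odd $d$, and define

$$J(g)=\int_{-1}^1\partial_\alpha(\mathcal Ig)(t,t)\,dt+\chi\,(g-\mathcal Ig)(1,1)-(g-\mathcal Ig)(-1,-1).$$

This is a linear combination of the values of $g$ at the $\kappa\kappa'$ grid points and at $\pm(1,1)$. We claim that

$$J(g)=\int_{-1}^1\partial_\alpha g(t,t)\,dt\qquad\text{for every polynomial $g$ of total degree at most $d$.}\tag{7}$$

Divide $g$ by $Q(\alpha)$, and divide the remainder by $R(\beta)$. The final remainder has degree less than $\kappa$ in $\alpha$ and less than $\kappa'$ in $\beta$, and it agrees with $g$ on the grid. It is therefore $\mathcal Ig$, and

$$g-\mathcal Ig=Q(\alpha)U+R(\beta)V,\qquad \deg U\le\kappa'-1,\quad \deg V\le\kappa-1 .$$

By the orthogonality in (6),

$$\int_{-1}^1R(t)\,\partial_\alpha V(t,t)\,dt=0,\qquad\int_{-1}^1Q(t)\,\partial_\beta U(t,t)\,dt=0 .$$

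It follows that

$$
\begin{aligned}
\int_{-1}^1\partial_\alpha(g-\mathcal Ig)(t,t)\,dt&=\int_{-1}^1\frac{d}{dt}\big(Q(t)U(t,t)\big)\,dt\\
&=Q(1)U(1,1)-Q(-1)U(-1,-1).
\end{aligned}
$$

Since $R(-1)=0$, we have $Q(-1)U(-1,-1)=(g-\mathcal Ig)(-1,-1)$. For even $d$ we have $R(1)=0$, and for odd $d$ we have $Q(1)=0$. In both cases $Q(1)U(1,1)=\chi\,(g-\mathcal Ig)(1,1)$. This proves (7).

Now choose $a_1,\dots,a_{n-1}$ which together with $h$ form a basis of $\mathbb R^n$. Put

$$b_j=h-a_j,\qquad g_j(\alpha,\beta)=F\Big(m+\frac{\alpha a_j+\beta b_j}2\Big).$$

Then $g_j(1,1)=F(x)$, $g_j(-1,-1)=F(y)$ and $\langle x,y;F\rangle a_j=\int_{-1}^1\partial_\alpha g_j(t,t)\,dt$. Define the divided difference by

$$[x,y;F]h=F(x)-F(y),\qquad [x,y;F]a_j=J(g_j),\quad 1\le j\le n-1 .\tag{8}$$

This formula uses $(n-1)\kappa\kappa'+2=N_b(n,d)$ nodes. By (7), it coincides with (3) on polynomial maps of degree at most $d$.

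Let $v_1,\dots,v_{n-1}$ be an orthonormal basis of $h^\perp$, and take $a_j=(h+\|h\|v_j)/2$. Then

$$[x,y;F]v_j=\frac{2J(g_j)-F(x)+F(y)}{\|h\|},$$

so the formula is bounded. Subtracting from $F$ its Taylor polynomial of degree $d$ at $m$ shows that it has accuracy $d$.

**Step 2. The construction in (b).** Take a quadrature rule on $[0,1]$ with $k$ nodes $\theta_i$ and weights $\omega_i$ which is exact on $\Pi_{d-1}$. We use the Gauss rule for even $d$, and the Radau rule with $\theta_1=0$ for odd $d$. With $p_i=y+\theta_ih$, $\delta=\|h\|^d$ and $v_j$ as above, put

$$[x,y;F]h=F(x)-F(y),\qquad[x,y;F]v_j=\sum_{i=1}^k\omega_i\frac{F(p_i+\delta v_j)-F(p_i)}\delta .\tag{9}$$

The quadrature error and the error of the forward differences are both at most a constant times $\|F\|_{C^{d+1}}\|h\|^d$. There are $nk+2$ nodes for even $d$. For odd $d$ we have $p_1=y$, so there are $nk+1$.

**Step 3. Normalization.** Suppose that a formula with $N$ nodes satisfies $(A_d)$, and take a sequence $h_\nu\to0$. Put $\rho_\nu=\|h_\nu\|/2$, and choose orthogonal matrices $S_\nu$ with first column $h_\nu/\|h_\nu\|$. Introduce coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{n-1}$ by $p=\rho_\nu S_\nu(t,\xi)$.

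The points $q_i(h_\nu)$ become a set $Z_\nu$ of at most $N$ points containing $(\pm1,0)$. We call the line $\xi=0$ the *axis*, and define

$$L_jf=\int_{-1}^1\partial_{\xi_j}f(t,0)\,dt,\qquad 1\le j\le n-1 .$$

For $f\in\mathcal P_d$ put $f_\nu(p)=f(S_\nu^{-1}p/\rho_\nu)$ and

$$L_j^\nu f=2\rho_\nu\,[h_\nu/2,-h_\nu/2;f_\nu]\,S_\nu e_{j+1},$$

where $e_1,\dots,e_n$ is the standard basis. Then $L_j^\nu$ is a linear combination of evaluations on $Z_\nu$, and

$$L_j^\nu f-L_jf=2\rho_\nu E_{h_\nu}(f_\nu)S_\nu e_{j+1}.$$

The coefficients of $f_\nu$ are $O(\rho_\nu^{-d})$. Since $\mathcal P_d$ is finite-dimensional, $(A_d)$ gives $L_j^\nu\to L_j$ on $\mathcal P_d$.

**Step 4. The lower bound in (a).** For a bounded formula, the points of $Z_\nu$ and the coefficients of $L_j^\nu$ are bounded. Passing to a subsequence, we obtain a set $Z$ of at most $N$ points, containing $(\pm1,0)$, such that

$$f\in\mathcal P_d,\quad f|_Z=0\quad\Longrightarrow\quad L_1f=\dots=L_{n-1}f=0 .\tag{10}$$

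Let $Z'$ consist of the points of $Z$ off the axis. For $0\le r\le d$, let $V_r$ be the space of restrictions to $Z'$ of those polynomials in $\mathcal P_r$ which vanish on the axis. Thus $V_0=\{0\}$.

Choose a linear form $\lambda(\xi)$ with no zero on $Z'$. Multiplication by $\lambda$ maps $V_{r-1}$ injectively into $V_r$, so

$$\dim V_r-\dim V_{r-1}=\dim(V_r/\lambda V_{r-1}).$$

For $1\le r\le d$ define a linear map $T_r\colon V_r\to(\Pi_{d-r}^*)^{n-1}$ by

$$T_r(f|_{Z'})=\big(p\mapsto L_j(p(t)f)\big)_{j=1}^{n-1}.$$

This map is well defined. Indeed, if $f$ vanishes on the axis and on $Z'$, then $pf$ vanishes on $Z$ and (10) applies. Moreover, $T_r$ annihilates $\lambda V_{r-1}$, because the corresponding polynomials vanish to second order on the axis.

For $f=\sum_j\xi_jf_j(t)$ with $f_j\in\Pi_{r-1}$ we have $L_j(pf)=\int_{-1}^1pf_j\,dt$. The integral pairing of $\Pi_{r-1}$ with $\Pi_{d-r}$ has rank $\min\{r,d+1-r\}$. Hence

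$$\dim V_r-\dim V_{r-1}\ge\operatorname{rank}T_r\ge(n-1)\min\{r,d+1-r\}.$$

Summing over $r$, we get

$$N-2\ge|Z'|\ge\dim V_d\ge(n-1)\sum_{r=1}^d\min\{r,d+1-r\}=(n-1)\Big\lfloor\frac{(d+1)^2}4\Big\rfloor .$$

**Step 5. The lower bound in (b).** Let $I_r^\nu\subseteq\mathcal P_r$ be the space of polynomials vanishing on $Z_\nu$. Pass to a subsequence along which, for each $r\le k+2$, its codimension is a constant $c_r$ and $I_r^\nu$ converges in the Grassmannian to a space $I_r$.

The number $c_r$ is the dimension of the space of restrictions of $\mathcal P_r$ to $Z_\nu$. Consequently,

$$c_r\le c_{r+1}\le N,\qquad \mathcal P_1I_r\subseteq I_{r+1}\qquad(r\le k+1).\tag{11}$$

Write $f\in\mathcal P_r$ as

$$f=f_0(t)+\sum_j\xi_jf_j(t)+(\text{terms of degree at least two in }\xi).$$

If $f\in I_r$ and $r\le d$, then passage to the limit gives $f_0(\pm1)=0$ and $L_j(fg)=0$ for all $g\in\mathcal P_{d-r}$. Taking $g=p(t)$ and $g=\xi_jp(t)$, we see that $I_r$ is contained in

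$$K_r=\{f\in\mathcal P_r:\ f_0(\pm1)=0,\ \ f_0\perp\Pi_{d-r-1},\ \ f_j\perp\Pi_{d-r}\text{ for }j\ge1\}.$$

Let $d=2k-1$ and $f\in K_k$. For $j\ge1$, the polynomial $f_j\in\Pi_{k-1}$ is orthogonal to itself, so it is zero. Also $f_0=(1-t^2)p$ with $p\in\Pi_{k-2}$ and $\int_{-1}^1(1-t^2)p^2\,dt=0$, so $f_0=0$. Therefore

$$N\ge c_k\ge(k+1)+(n-1)k=nk+1 .$$

Let $d=2k$. A polynomial $f\in\mathcal P_{k+1}$ belongs to $K_{k+1}$ exactly when $f_0$ is a multiple of $R$ and each $f_j$, $j\ge1$, is a multiple of $Q$. Thus $K_{k+1}$ has codimension $nk+1$.

Suppose that $N\le nk+1$. Then $I_{k+1}=K_{k+1}$ and $c_{k+1}=nk+1$. By (11), the space $I_{k+2}$ contains every monomial in $\mathcal P_{k+2}$ of degree at least two in $\xi$. It also contains

$$R,\quad tR,\qquad\text{and}\qquad \xi_jQ,\quad\xi_jtQ,\quad\xi_jR\quad(1\le j\le n-1).$$

These polynomials are linearly independent, since $Q=P_k$ does not divide $R$, which is a multiple of $(1-t^2)P_k'$. Hence

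$$c_{k+2}\le(k+1)+(n-1)(k-1)=nk+2-n<c_{k+1},$$

contradicting (11). So $N\ge nk+2$.

**Step 6. Proof of (c).** Fix $h$. Exactness on linear functions means that $a=\sum_i(a\cdot q_i)w_i$ for all $a\in\mathbb R^n$. In particular, the $q_i$ span $\mathbb R^n$.

Choose $n$ of them whose determinant has the largest absolute value, and let $a$ satisfy $a\cdot q_i=1$ on these $n$ vectors. By Cramer's rule, every $q_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Thus $|a\cdot q_i|\le n$ for all $i$, and

$$\|a\|\le n\sum_i\|w_i\|.$$

At most $n-1$ of the $q_i$ remain, so some unit vector $v$ is orthogonal to all of them. The polynomial $v\cdot p-f_{a,v}(p)$ then vanishes at every $q_i$, which gives $[h/2,-h/2;f_{a,v}]=v^T$. Since $\langle h/2,-h/2;f_{a,v}\rangle=0$, we obtain $\|E_h(f_{a,v})\|=1$. Division by $\|a\|$ proves (c). $\square$

**Remark 2.2.** The lower bounds use only one sequence $h_\nu\to0$. They therefore apply to formulas defined only on a cone. Examples are (4) and its symmetrization, which are bounded on each cone $\min_j|h_j|\ge c\|h\|$ with $c>0$.

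If exact reproduction is demanded, linearity is not needed either. Consider any deterministic procedure, possibly adaptive, which uses values of $F$, satisfies (2) for all smooth $F$, and returns (3) for all polynomial maps of degree at most $d$. Run it on $F=0$. It cannot distinguish this map from another one vanishing at the points it queries. Those points must therefore include $x$ and $y$ and satisfy (10). By Step 4, there are at least $N_b(n,d)$ of them.

## 3. Local convergence

We now relate Theorem 2.1 to method (1), with both divided differences computed by the same formula. Put $\varepsilon=\|x_0-x^*\|$. A bar marks a quantity computed from the same $x_0$ with the integral divided difference (3).

Consider pairs $(F,x^*)$ in which $F$ is a polynomial map of degree at most $d$, $F(x^*)=0$ and $F'(x^*)$ is invertible. We say that an estimate holds *uniformly in degree $d$* if, on every compact set of such pairs, the first step of (1) is well defined for all sufficiently small $\varepsilon>0$ and the estimate holds uniformly as $\varepsilon\to0$.

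**Theorem 3.1.** *Let $n\ge2$ and $d\ge2$, and consider method (1) with a formula having $N$ nodes.*

*(i) Suppose that the formula has accuracy $d$. Let $F$ be of class $C^{d+1}$ on a closed ball centred at $x^*$, with $F(x^*)=0$ and $F'(x^*)$ invertible. There are $r,C>0$ such that, for $0<\varepsilon<r$, the first step is well defined and*

$$\|x_1-x^*\|\le C\varepsilon^6\le\varepsilon/2,\qquad\|z_0-\bar z_0\|\le C\varepsilon^{d+2},\qquad\|x_1-\bar x_1\|\le C\varepsilon^{d+4}.$$

*The constants depend only on the formula, the radius of the ball, and bounds for $\|F\|_{C^{d+1}}$ and $\|F'(x^*)^{-1}\|$. In particular, the iterates reach $x^*$ or converge to it with order at least six.*

*(ii) If $x_1-x^*=o(\varepsilon^4)$ uniformly in degree $2$, then $N\ge n+2$, and $N\ge2n$ if the formula is bounded. If $x_1-x^*=O(\varepsilon^6)$ uniformly in degree $2$ and $N<2n$, then*

$$\sum_i\|w_i(h)\|\ge c\|h\|^{-2}$$

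*for some $c>0$ and all small $h$.*

*(iii) If $z_0-\bar z_0=o(\varepsilon^{d+1})$ uniformly in degree $d$, then $N\ge N_u(n,d)$, and $N\ge N_b(n,d)$ if the formula is bounded.*

*Proof.* (i) We have $[x,y;F]=F'((x+y)/2)+O(\|x-y\|^2)$ near $x^*$. Hence $A_0=F'(x_0)+O(\varepsilon^2)$ is invertible and $y_0-x^*=O(\varepsilon^2)$. Next,

$$
\begin{aligned}
B_0&=2F'\Big(\frac{x_0+y_0}2\Big)-F'(x_0)+O(\varepsilon^2)\\
&=F'(y_0)+O(\varepsilon^2)=F'(x^*)+O(\varepsilon^2),
\end{aligned}
$$

so $B_0$ is invertible.

The map $T(p)=p-B_0^{-1}F(p)$ fixes $x^*$ and has derivative $O(\varepsilon^2)$ when $p-x^*=O(\varepsilon^2)$. Since $z_0=T(y_0)$ and $x_1=T(z_0)$, we get $z_0-x^*=O(\varepsilon^4)$ and $x_1-x^*=O(\varepsilon^6)$. The same estimates hold for the barred quantities.

Accuracy $d$ gives in turn

$$A_0-\bar A_0=O(\varepsilon^d),\qquad y_0-\bar y_0=O(\varepsilon^{d+1}),\qquad B_0-\bar B_0=O(\varepsilon^d).$$

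Therefore $(T-\bar T)(p)=O(\varepsilon^d\|p-x^*\|)$, and

$$
\begin{aligned}
z_0-\bar z_0&=T(y_0)-T(\bar y_0)+(T-\bar T)(\bar y_0)=O(\varepsilon^{d+2}),\\
x_1-\bar x_1&=T(z_0)-T(\bar z_0)+(T-\bar T)(\bar z_0)=O(\varepsilon^{d+4}).
\end{aligned}
$$

Decreasing $r$ gives $C\varepsilon^6\le\varepsilon/2$, and the argument can be repeated at every step.

For (ii) and (iii) we construct equations on which both divided differences in (1) have the same prescribed increment $h$. Fix a unit vector $u$ and a polynomial $f\in\mathcal P_d$ with $f(0)=0$, $\nabla f(0)=0$ and positive definite Hessian at $0$. Together with the affine functions, such polynomials span $\mathcal P_d$. For small $h\neq0$ put

$$
\tilde f_h(p)=f(p)-\big(f(h/2)-f(-h/2)\big)\frac{h\cdot p}{\|h\|^2},\qquad
F_h(p)=\frac{h-p}2+\tilde f_h(p)\,u .
$$

The linear correction has coefficients $O(\|h\|^2)$, and it vanishes if $f$ is quadratic.

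Start method (1) for $F_h$ at $x_0=0$. Since $F_h(0)=h/2$, we have $A_0=[h/2,-h/2;F_h]$, and (2) gives $A_0h=-h/2$. It follows that $y_0=\bar y_0=h$.

On the line through $h$ in direction $u$,

$$F_h(h+su)=\psi(s)u,\qquad \psi(s)=-\frac s2+\tilde f_h(h+su).$$

Here $\psi(0)\asymp\|h\|^2$, and $\psi'(s)=-\frac12+O(\|h\|)$ for $s=O(\|h\|)$. So $F_h$ has a zero $x^*=h+s^*u$ with $s^*\asymp\|h\|^2$, and $\varepsilon\asymp\|h\|$. As $h\to0$, the pairs $(F_h,x^*)$ converge to a pair whose derivative at the zero is $-I/2$. For small $h$ they therefore lie in a compact set of the required kind.

By (5) and exactness on affine maps, $B_0u=\beta u$ and $\bar B_0u=\bar\beta u$, where

$$\bar\beta=-\tfrac12+O(\|h\|),\qquad \varphi:=\beta-\bar\beta=E_h(f)u+2E_h\big(f(\cdot+h/2)-f\big)u .\tag{12}$$

Consequently $z_0=h+s_1u$ and $x_1=h+s_2u$, with

$$s_1=-\psi(0)/\beta,\qquad s_2=s_1-\psi(s_1)/\beta.$$

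(ii) Let $f$ be a positive definite quadratic form. Then $\varphi=E_h(f)u$. Also $\bar B_0=F_h'(h)$, so $\bar\beta=\psi'(0)$.

Replacing $f$ by $2f$ doubles $\varphi$, and the numbers $\varphi$ and $2\varphi$ cannot both be at distance less than $1/6$ from $1/2$. For each small $h$ we may thus use whichever of $f$ and $2f$ gives $|\beta|\ge1/7$. Then $s_1=O(\|h\|^2)$.

For $s=O(\|h\|^2)$ we have $\psi(s)=(\bar\beta+O(\|h\|^2))(s-s^*)$. Applying this at $s=0$ and at $s=s_1$ gives

$$s_2-s^*=-s^*\,\frac{\big(\varphi+O(\|h\|^2)\big)\big(\varphi+O(\|h\|^2)\big)}{\beta^2},\qquad|\beta|\le1+|\varphi| .$$

If $x_1-x^*=o(\varepsilon^4)$, it follows that $\varphi=o(\|h\|)$. Since $f$ and $u$ are arbitrary, $(A_2)$ holds, and Theorem 2.1(a),(b) applies.

If $x_1-x^*=O(\varepsilon^6)$, it follows that $\varphi=O(\|h\|^2)$. Then $E_h=O(\|h\|^2)$ on $\mathcal P_2$, and Theorem 2.1(c) gives the bound on the weights.

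(iii) We prove $(A_d)$ by induction on $d$. Condition $(A_1)$ holds for every formula. For $d\ge3$, the hypothesis for $d$ implies the one for $d-1$, so we may assume $(A_{d-1})$. We have

$$z_0-\bar z_0=\frac{\psi(0)\,\varphi}{\beta\bar\beta}\,u,$$

and hence $\varphi=o(\|h\|^{d-1})$.

The polynomial $f(\cdot+h/2)-f$ belongs to $\mathcal P_{d-1}$ and has coefficients $O(\|h\|)$. By $(A_{d-1})$, the last term in (12) is $o(\|h\|^{d-1})$. Thus $E_h(f)u=o(\|h\|^{d-1})$ for all the chosen $f$ and $u$. This is $(A_d)$, and Theorem 2.1 completes the proof. $\square$

**Remark 3.2.** By part (i) and the formulas (8) and (9), every bound in (ii) and (iii) is attained. The case $d=2$ preserves the order of (1). The case $d=3$ also preserves the leading terms of the error equations for $z_0$ and $x_1$ obtained with (3).

The lower bounds count the nodes of one divided difference. They do not bound the total cost of other algorithms, such as those which share nodes between $A_l$ and $B_l$.

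## 4. Examples

The first values of the two parameters are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $N_b(n,d)$ | $n+1$ | $2n$ | $4n-2$ | $6n-4$ | $9n-7$ | $12n-10$ |
| $N_u(n,d)$ | $n+1$ | $n+2$ | $2n+1$ | $2n+2$ | $3n+1$ | $3n+2$ |

**Example 4.1.** We write out (8), with $a=a_j$ and $b=h-a$.

For $d=1$ the grid is the single point $(1,-1)$, and

$$[x,y;F]a=F(y+a)-F(y).$$

If no component of $h$ vanishes, the choice $a_j=h^{(j)}$ gives exactly (4).

For $d=2$ the grid is $\{0\}\times\{-1,1\}$, and

$$[x,y;F]b=F(m+b/2)-F(m-b/2).$$

This formula has $2n$ nodes, as does the symmetric formula of [8].

For $d=3$ the grid is $\{-\frac13,1\}\times\{-1,\frac13\}$, and

$$
\begin{aligned}
[x,y;F]a={}&\frac98\Big(F\big(y+a+\tfrac23b\big)+F\big(y+\tfrac13a\big)-F\big(y+\tfrac13a+\tfrac23b\big)\Big)\\
&-\frac18F(y+a)-F(y).
\end{aligned}
$$

This reproduces (3) for every cubic map with four new nodes for each $j$. The two-point Gauss rule combined with four-point central differences would use eight.

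**Example 4.2.** For $d=2$, formula (9) reads

$$[x,y;F]h=F(x)-F(y),\qquad [x,y;F]v_j=\frac{F(m+\|h\|^2v_j)-F(m)}{\|h\|^2}.$$

The midpoint for $A_l$ is $x_l$, where $F$ is already known. One step of (1) therefore costs $2n+4$ evaluations of $F$, and the method has order at least six for every $C^3$ map with a simple zero. By comparison, a step costs $4n+1$ evaluations with the symmetric formula of [8]. It costs $2n+3$ with (4), which can give order four.

The saving comes with weights of size $\|h\|^{-2}$. By Theorem 3.1(ii), no formula with fewer than $2n$ nodes can keep order six, uniformly in degree $2$, with weights of smaller order.

## References

[1] Argyros, Ioannis K., and Santhosh George. "Local convergence of a multi-step high order method with divided differences under hypotheses on the first derivative." *Ann. Univ. Paedagog. Crac. Stud. Math.* 16 (2017): 41–50.

[2] Buczyńska, Weronika, and Jarosław Buczyński. "Apolarity, border rank, and multigraded Hilbert scheme." *Duke Math. J.* 170 (2021): 3659–3702.

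[3] Carlini, Enrico, Maria Virginia Catalisano, and Anthony V. Geramita. "The solution to the Waring problem for monomials and the sum of coprime monomials." *J. Algebra* 370 (2012): 5–14.

[4] Carlini, Enrico, and Emanuele Ventura. "A note on the simultaneous Waring rank of monomials." *Illinois J. Math.* 61 (2017): 517–530.

[5] Coope, Ian D., and Rachael Tappenden. "Gradient and Hessian approximations in derivative free optimization." arXiv:2001.08355 (2020).

[6] Davis, Philip J., and Philip Rabinowitz. *Methods of numerical integration.* Second edition. Orlando: Academic Press, 1984.

[7] Derksen, Harm, and Zach Teitler. "Lower bound for ranks of invariant forms." *J. Pure Appl. Algebra* 219 (2015): 5429–5441.

[8] Grau-Sánchez, Miquel, Miquel Noguera, and Sergio Amat. "On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods." *J. Comput. Appl. Math.* 237 (2013): 363–372.

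[9] Itoh, Toshiaki, and Kanji Abe. "Hamiltonian-conserving discrete canonical equations based on variational difference quotients." *J. Comput. Phys.* 76 (1988): 85–102.

[10] Myhr, Håkon Noren, and Sølve Eidnes. "Derivative-free discrete gradient methods." arXiv:2601.07479 (2026).

[11] Ortega, James M., and Werner C. Rheinboldt. *Iterative solution of nonlinear equations in several variables.* New York: Academic Press, 1970.

[12] Ranestad, Kristian, and Frank-Olaf Schreyer. "On the rank of a symmetric form." *J. Algebra* 346 (2011): 340–342.
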